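# Topology Determines the Sparsity of Dictionary-based Manifold Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary-based manifold learning describes a $d$-dimensional data manifold by a few functions selected from a given list. We determine how many functions are needed on a closed manifold. First, for every manifold $\mathcal M$ and every number of coordinates, we find the best possible tail exponent of the inverse differential. It is an integer given by the tangent bundle of $\mathcal M$. This interpolates exactly between almost-everywhere parametrization and Smale–Hirsch immersion theory. Second, we characterize what the tangent space lasso selects under vanishing regularization, with no incoherence or uniqueness assumption. The inverse differential of the selected map always has a finite fourth moment, and every minimal subset with this property is recovered under some scaling of the dictionary. For $d\le4$ the selected map is therefore an immersion, and this can fail for every $d\ge5$. Together, these results give the smallest support that the algorithm can return. It lies between $d+1$ and $d+4$. It equals $d+4$ exactly when the fourth normal Stiefel–Whitney class is nonzero, and for orientable $\mathcal M$ it equals $d+1$ exactly when $\mathcal M$ is a string manifold.

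## 1 Introduction

A scientist whose data lie on a manifold usually wants coordinates that have names, such as the distances and torsions of a molecule. Zhang, Koelle and Meilă [1] proposed to select such coordinates from a *dictionary* $f_1,\dots,f_p$. Their algorithm, TSLasso, writes every tangent basis as a combination of dictionary gradients. A group penalty encourages the use of the same few functions at all points.

No $d$ real functions have rank $d$ everywhere on a closed $d$-manifold. For this reason [1] calls a map a valid parametrization if it has rank $d$ *almost everywhere*. The recovery guarantee of [1], however, needs a uniform bound on the inverse Gram matrix of the $d$ selected gradients, through a parameter $\nu_S$. On a closed manifold each real function has a critical point, so $\nu_S=\infty$ and the guarantee does not apply. The guarantee also needs incoherence, and [1] ends by asking about highly colinear dictionaries that contain the raw features.

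The unit circle shows what is at stake. The function $\cos\theta$ has rank one almost everywhere. The coefficient that expresses the unit tangent through its gradient is $-1/\sin\theta$, which is not square integrable. The regression is thus dominated by the neighborhood of a null set. This paper determines when such neighborhoods are unavoidable, how large they must be, and what the algorithm does about them.

**Problem Statement.** Let $\mathcal M\subset\mathbb R^D$ be a smooth, connected, closed (compact, without boundary) manifold of dimension $d\geq 1$, with sampling distribution $P$. For a $C^1$ map $f:\mathcal M\to\mathbb R^s$, put
$$\sigma_f(\xi)=\min\{|Df_\xi v|:\ v\in T_\xi\mathcal M,\ |v|=1\}.$$
The smallest matrix of coefficients expressing an orthonormal tangent basis through the gradients of $f$ has operator norm $1/\sigma_f$. For $q>0$, call $f$ **$q$-stable** if
$$\int_{\mathcal M}\sigma_f^{-q}\,dP<\infty .$$
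Let $s_q(\mathcal M)$ be the least $s$ for which a $q$-stable $C^2$ map into $\mathbb R^s$ exists. Every immersion is $q$-stable, and every $q$-stable map has rank $d$ almost everywhere. We answer three questions.

1. *How stable can $s$ coordinates be?* For $s>d$, a $q$-stable $C^2$ map exists if and only if the tangent bundle injects into $\mathbb R^s$ over the $\lfloor q\rfloor$-skeleton of $\mathcal M$ (Theorem 4.2). This applies to every method of dimension reduction that outputs a $C^2$ map.
2. *What does TSLasso select?* Under vanishing regularization it selects a $4$-stable set from any dictionary of full rank, however coherent. The exponent $4$ is exact (Theorems 4.4 and 4.5).
3. *How few functions can it select?* Exactly $s_4(\mathcal M)$ (Theorem 4.6).

Section 2 introduces the topological invariant, and Section 3 recalls the algorithm. Section 4 states the results, Section 5 gives examples, and Section 6 discusses related work. The proofs are in the supplementary materials.

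## 2 Preliminaries: Gradients and Skeleta

Write $x_j(\xi)\in\mathbb R^d$ for the gradient of $f_j$ on $\mathcal M$, in an orthonormal basis of $T_\xi\mathcal M$. For weights $w\in[0,\infty)^p$, let
$$G_w=\sum_j w_jx_jx_j^\top,\qquad \sigma_w=\lambda_{\min}(G_w)^{1/2}.$$
For $S\subset[p]$, write $f_S=(f_j)_{j\in S}$ and $\sigma_S=\sigma_{f_S}$. We call $S$ $q$-stable when $f_S$ is. Distances on $\mathcal M$ are geodesic. Parallel transport shows that $\sigma_f$ is Lipschitz whenever $f\in C^{1,1}$, that is, whenever $Df$ is Lipschitz.

A *monomorphism into $\mathbb R^s$ over* $K\subset\mathcal M$ is a continuous family of injective linear maps $T_\xi\mathcal M\to\mathbb R^s$, $\xi\in K$. It need not be a differential. Fix a smooth triangulation, and let the skeleton $\mathcal M^{(r)}$ be the union of its simplices of dimension at most $r$. We use three classical facts.

* **(F1)** Let $K$ be compact and let $\varphi:K\to\mathcal M$ be homotopic to the inclusion. A monomorphism over $\varphi(K)$ gives one over $K$, because $\varphi^*T\mathcal M\cong T\mathcal M|_K$. By cellular approximation, existence over $\mathcal M^{(r)}$ does not depend on the triangulation.
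* **(F2)** A monomorphism exists over $\mathcal M^{(s-d)}$, because the space of injective $s\times d$ matrices is $(s-d-1)$-connected.
* **(F3)** If $s>d$ and a monomorphism exists over $\mathcal M$, then $\mathcal M$ immerses in $\mathbb R^s$ (Hirsch [2]).

For $s>d$, define
$$c(\mathcal M,s)=\min\{r:\ \text{no monomorphism into }\mathbb R^s\text{ exists over }\mathcal M^{(r)}\},$$
with $\min\emptyset=\infty$. Set $c(\mathcal M,d)=1$. By (F2), $c(\mathcal M,s)\ge s-d+1$.

We write $\bar{\mathsf w}_r$ for the Stiefel–Whitney classes of the normal bundle and $\mathsf p_1$ for the first Pontryagin class [3]. An orientable manifold is *string* if it has a spin structure whose class $\frac12\mathsf p_1$ vanishes.

## 3 The TSLasso Algorithm

### 3.1 Loss Function

The input consists of matrices $\hat X_i\in\mathbb R^{d\times p}$ whose columns $\hat x_{ij}$ estimate $x_j(\xi_i)$ at the data points $\xi_1,\dots,\xi_n$. Given $\lambda_n>0$, TSLasso minimizes
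$$\frac12\sum_{i=1}^n\|I_d-\hat X_iB_i\|_F^2+\frac{\lambda_n}{\sqrt{dn}}\sum_{j=1}^p\|B_{\cdot j}\|_2 \tag{1}$$
over $B_i\in\mathbb R^{p\times d}$. Here $B_{\cdot j}$ collects the $j$-th rows of all the $B_i$. For any minimizer, put
$$\hat w_j=\frac{\|B_{\cdot j}\|_2}{\sqrt n},\qquad \hat S=\operatorname{supp}\hat w,\qquad \hat G_i=\sum_j\hat w_j\hat x_{ij}\hat x_{ij}^\top,\qquad \eta_n=\frac{\lambda_n}{n\sqrt d}.$$
The output is $\hat S$. *Vanishing regularization* means $\eta_n\to0$. It includes the range $\lambda_n=O(\sqrt n)$ analyzed in [1].

**Lemma 3.1.** *Every minimizer satisfies*
$$\frac1n\sum_{i=1}^n\big|(\eta_nI+\hat G_i)^{-1}\hat x_{ij}\big|^2\le1\quad\text{for all }j,\qquad\text{with equality for }j\in\hat S. \tag{2}$$

### 3.2 Tangent Space Estimation

We measure the input error by
$$e_n=\max_{i,j}|\hat x_{ij}-x_j(\xi_i)|,$$
using the most favorable orthonormal basis of each true tangent space. This quantity covers tangent space estimation, noise in the data, and empirical normalization of the dictionary. The errors may be dependent or adversarial. For noiseless data, local PCA contributes $O_P((\log n/n)^{1/d})$ [4].

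### 3.3 The Population Problem

Define
$$F(w)=\sum_jw_j+\int\operatorname{tr}G_w^{-1}\,dP,\qquad w\in[0,\infty)^p,$$
where the trace is $+\infty$ at singular matrices. This function is convex, lower semicontinuous and coercive. If the whole dictionary has rank $d$ everywhere, then $F$ is finite somewhere and has a nonempty set $\mathcal W^*$ of minimizers.

The map $G\mapsto\operatorname{tr}G^{-1}$ is strictly convex, so all minimizers give the same field $G^*$. Put
$$E^*=\Big\{j:\ \int|(G^*)^{-1}x_j|^2\,dP=1\Big\}.$$

## 4 Existence and Support Recovery Guarantees

**Assumption 4.1.**

1. $\mathcal M\subset\mathbb R^D$ is smooth, connected and closed, of dimension $d$.
2. The $\xi_i$ are independent with law $P$, whose density lies between two positive constants.
3. The $f_j$ are real valued and $C^2$, and their Hessians on $\mathcal M$ have operator norm at most $H$.
4. There are a probability vector $\theta$ and a number $\kappa>0$ with $\sigma_\theta\ge\kappa$ on $\mathcal M$.

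Item 4 says that the whole dictionary has rank $d$ everywhere. Any dictionary containing the $D$ raw features satisfies it with $\kappa=D^{-1/2}$. Section 4.1 uses only items 1 and 2.

### 4.1 Existence of Stable Parametrizations

**Theorem 4.2.** *Let $s\ge d$ and $c=c(\mathcal M,s)$. If $c=\infty$, then $\mathcal M$ immerses in $\mathbb R^s$. If $c<\infty$, the following hold.*

*(a) For every $C^{1,1}$ map $f:\mathcal M\to\mathbb R^s$ there is $a>0$ with*
$$P(\sigma_f\le t)\ge a\,t^{c}\qquad(0<t\le1).$$
*For $s>d$, the constant depends on $f$ only through the Lipschitz constant of $Df$.*

*(b) There are a $C^{1,1}$ map $f:\mathcal M\to\mathbb R^s$ and a constant $C$ with $P(\sigma_f\le t)\le Ct^c$ for all $t>0$.*

*(c) A $q$-stable $C^2$ map $\mathcal M\to\mathbb R^s$ exists if and only if $q<c$.*

For any fixed $C^{1,1}$ map, the largest inverse differential among $n$ sample points is therefore at least of order $n^{1/c}$ in probability, and this order is attained. A generic map that has singularities achieves only the exponent $s-d+1$ (Lemma A.2). The maps in (b) remove every singularity of low codimension that the topology does not force.

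**Corollary 4.3.** *We have $s_q(\mathcal M)=d$ for $q<1$. For $q\ge1$, $s_q(\mathcal M)$ is the least $s>d$ admitting a monomorphism over $\mathcal M^{(\lfloor q\rfloor)}$. In particular:*

*(a) For $d\ge2$, the largest value of $s_q(\mathcal M)$ over closed $d$-manifolds is*
$$d+\min\{\lfloor q\rfloor,\ d-\alpha(d)\},$$
*where $\alpha(d)$ is the number of ones in the binary expansion of $d$.*

*(b) $d+1\le s_4(\mathcal M)\le d+4$. For $d\le4$, $s_4(\mathcal M)$ is the least $s$ such that $\mathcal M$ immerses in $\mathbb R^s$.*

*(c) $s_4(\mathcal M)=d+4$ if and only if $\bar{\mathsf w}_4\ne0$.*

*(d) For orientable $\mathcal M$, $s_4(\mathcal M)=d+1$ if and only if $\mathcal M$ is string.*

### 4.2 What TSLasso Selects

Let $W=2\sqrt d/\kappa$ and $r_n=C_1(\log n/n)^{1/d}$, where $C_1$ depends only on $\mathcal M$ and $P$. Put
$$h_n=\sqrt{\eta_n}+\sqrt W\,(e_n+Hr_n).$$

**Theorem 4.4.** *Let Assumption 4.1 hold and let $n\ge2$. With probability at least $1-n^{-3}$, every minimizer of (1), for every $\lambda_n>0$ and every input with $e_n\le\kappa/2$, satisfies*
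$$\sum_j\hat w_j\le W,\qquad \int(\sigma_{\hat w}+h_n)^{-4}\,dP\le\frac8{\kappa^2}. \tag{3}$$
*For these minimizers the following also hold.*

*(a) There is $h_0>0$, depending on $\mathcal M$, $P$ and the dictionary, such that $\hat S$ is $4$-stable whenever $h_n\le h_0$.*

*(b) If $d\le4$, there is $\sigma_0>0$, depending only on $\mathcal M,P,H,\kappa$, such that $\sigma_{\hat w}\ge\sigma_0$ on all of $\mathcal M$ whenever $h_n\le\sigma_0$. In particular, $f_{\hat S}$ is then an immersion.*

Neither (3) nor (b) depends on the size or the coherence of the dictionary. A small fixed input error is allowed.

The exponent is $4$ although the loss is quadratic. A bound on the objective controls only the second moment of $1/\sigma_{\hat w}$. The extra two powers come from the functions that are *not* selected: near a singularity, adding one of them lowers the objective at a rate of order $\sigma_{\hat w}^{-4}$.

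The next theorem identifies the limiting support and shows that the exponent cannot be improved.

**Theorem 4.5.** *Let Assumption 4.1 hold, let $\eta_n\to0$, and suppose $\Pr(e_n^2\le\eta_n)\to1$.*

*(a) The distance from $\hat w$ to $\mathcal W^*$ tends to zero in probability. With probability tending to one,*
$$\operatorname{supp}w^*\subset\hat S\subset E^*\qquad\text{for some }w^*\in\mathcal W^*.$$

*(b) Let $S$ be $4$-stable. The dictionary functions can be multiplied by positive constants, independent of $n$, so that $\Pr(\hat S\subset S)\to1$. If no proper subset of $S$ is $4$-stable, then $\Pr(\hat S=S)\to1$.*

### 4.3 The Size of the Support

**Theorem 4.6.** *Let $\mathcal M$ and $P$ be as in Assumption 4.1. Suppose $\eta_n\to0$, and $e_n\to0$ in probability.*

*(a) For every dictionary satisfying Assumption 4.1, $\Pr\big(|\hat S|\ge s_4(\mathcal M)\big)\to1$.*

*(b) Some such dictionary has a subset $S$ of size $s_4(\mathcal M)$ with $\Pr(\hat S=S)\to1$, provided $\Pr(e_n^2\le\eta_n)\to1$.*

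*(c) If $d\ge5$, then under the same proviso there is such a dictionary for which, with probability tending to one, $f_{\hat S}$ is not an immersion.*

*(d) There is a residual subset of $C^\infty(\mathcal M,\mathbb R^p)$ with the following property. For each dictionary in it that satisfies Assumption 4.1, with probability tending to one, $f_{\hat S}$ is an immersion or $|\hat S|\ge d+4$.*

The dictionaries in (b) and (c) can be chosen with ambient gradients of unit mean square, which is the population form of the normalization in [1].

## 5 Examples

**Surfaces.** Every closed surface immerses in $\mathbb R^3$, so $s_4=3$. Under vanishing regularization TSLasso returns at least three functions, and they have full rank at every point. With accurate inputs, tuning $\lambda_n$ until only two functions remain forces $\lambda_n$ to be at least of order $n$.

**Angles.** The proof of Theorem 4.4 uses only gradient fields, so it also covers circle-valued functions such as torsions. Suppose that $d\le4$, $h_n\le\sigma_0$ and $|\hat S|=d$. Then $f_{\hat S}$ is a local diffeomorphism from $\mathcal M$ to some $\mathbb R^{d-k}\times\mathbb T^k$, and hence a covering. Compactness forces $k=d$. So in this regime exactly $d$ functions can be selected only if *all are angles and $\mathcal M$ is a torus*. The toluene and ethanol data of [1], a circle and a torus described by torsions, are of this kind.

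**Shape spaces.** The shapes of $m+2$ planar landmarks form $\mathbb{CP}^m$ [5], with $d=2m$. Let $m\ge2$ and let $z$ generate $H^2$. The normal bundle has
$$\mathsf p_1=-(m+1)z^2,\qquad \bar{\mathsf w}_4=\tbinom{m+2}{2}z^2 \bmod 2 .$$
A rank-two bundle over the $4$-skeleton is orientable and has $\mathsf p_1=k^2z^2$ for an integer $k$. It therefore cannot be stably isomorphic to the normal bundle, and $s_4\ge d+3$. By Corollary 4.3(c),
$$s_4(\mathbb{CP}^m)=\begin{cases}d+4,& m\equiv0,1\pmod4,\\ d+3,& m\equiv2,3\pmod 4.\end{cases}$$

## 6 Discussion and Related Work

Regression on dictionary gradients was introduced in [6]. The recovery results in [1, 6, 7] rest on incoherence conditions, as is usual for the group lasso [8]. Isometry pursuit [9] studies the selection at a single point. Chen and Meilă [10] select among eigenfunctions and observe that more than $d$ may be needed. Our results allow arbitrary coherence and treat maps that do have singularities.

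Topological limits on dimension reduction have also been studied for autoencoders. Kvalheim and Sontag [11] show that $d$ latent coordinates suffice outside a set of small measure. Paluzo-Hidalgo and Ike [12] use Stiefel–Whitney classes as obstructions to a single chart. Theorem 4.2 gives the exact rate at which conditioning must deteriorate, for each manifold and each number of coordinates. For $q\ge d$ it reduces to Hirsch's existence theorem [2]. Corollary 4.3(a) uses Cohen's immersion theorem [13].

Several ingredients come from other areas.

* The link between the group lasso and $A$-optimal design is due to Sagnol and Pauwels [14], and (2) is a form of the equivalence theorem of optimal design [15].
* Skeleta govern the topology of Sobolev maps in the work of White [16] and Hang and Lin [17]. We borrow from that theory the averaging over translates and the retraction away from a dual skeleton. The additional difficulty here is that the singular field must be a differential.
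* We resolve this with the corrugations of Nash and Kuiper [18, 19], in the form used in [20], applied simultaneously at all scales. That convex integration produces immersions is due to Gromov [21].
* The step from an integrable inverse to a uniform lower bound has a counterpart in nonlinear elasticity [22].

The results have limits. As in [1], parametrization is a local notion here, and we do not claim injectivity. A particular dictionary may yield many more than $s_4(\mathcal M)$ functions, and we do not identify the support under heavy regularization. Some regularity beyond $C^1$ is essential: taking $\beta<2/q$ in the proof of Theorem 4.2 gives a $q$-stable $C^1$ map of any $\mathcal M$ into $\mathbb R^{d+1}$. Finally, our optimal maps have finite smoothness. The lower bounds apply to analytic dictionaries, but we have not determined whether such dictionaries attain them.

---

# Supplementary Materials

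## A Proofs

The letters $a$ and $C$ denote positive constants that may change from line to line. Since $P$ is comparable to volume, we use the two interchangeably in order estimates. We write $Z_t$ for the closed $t$-neighborhood of $Z\subset\mathcal M$.

### A.1 Proof of Lemma 3.1

Write $\eta=\eta_n$ and $R_i=I-\hat X_iB_i$. The penalty coefficient in (1) equals $\eta\sqrt n$. The optimality conditions are
$$(\hat x_{ij}^\top R_i)_{i\le n}=\eta\sqrt n\,z_j,\qquad \|z_j\|_2\le1,$$
with $z_j=B_{\cdot j}/\|B_{\cdot j}\|_2$ for $j\in\hat S$.

Thus, for every $j$, the $j$-th row of $B_i$ is $\eta^{-1}\hat w_j\hat x_{ij}^\top R_i$. It follows that $R_i=I-\eta^{-1}\hat G_iR_i$, so $R_i=\eta(\eta I+\hat G_i)^{-1}$. The left side of (2) is then $\|z_j\|_2^2$. ∎

### A.2 Proof of Theorem 4.2

We first bound the singular set from below.

**Lemma A.1.** *Let $c=c(\mathcal M,s)<\infty$, let $f:\mathcal M\to\mathbb R^s$ be $C^1$, and let $Z=\{\sigma_f=0\}$. Then $\operatorname{vol}(Z_t)\ge at^c$ for $0<t\le1$. If $s>d$, the constant does not depend on $f$.*

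*Proof.* Suppose first that $s>d$, and let $K=\mathcal M^{(c)}$. Choose $\tau>0$ so that the nearest-point projection $\mathrm{pr}$ onto $\mathcal M$ is a smooth submersion on the $2\tau$-neighborhood of $\mathcal M$ in $\mathbb R^D$. For $|v|\le\tau$, put $\varphi_v(\xi)=\mathrm{pr}(\xi+v)$. These maps are homotopic to the identity and have a common Lipschitz constant $L$.

The differential $Df$ is a monomorphism off $Z$, and none exists over $K$. By (F1), for every $v$ there is $\xi_v\in K$ with $\varphi_v(\xi_v)\in Z$. The set $K$ is a finite union of smoothly embedded $c$-simplices. Its $c$-dimensional measure $\mathcal H^c$ therefore satisfies
$$\mathcal H^c\{\xi\in K:\varphi_v(\xi)\in Z_{Lt}\}\ \ge\ \mathcal H^c(K\cap B(\xi_v,t))\ \ge\ at^c .$$

Now let $v$ be uniform in the ball of radius $\tau$. For any $\xi$ and any Borel set $E\subset\mathcal M$, we have $\Pr(\varphi_v(\xi)\in E)\le C\operatorname{vol}(E)$, because the $\tau$-tube over $E$ has Lebesgue measure at most $C\operatorname{vol}(E)$. Averaging the last display gives
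$$at^c\le C\,\mathcal H^c(K)\operatorname{vol}(Z_{Lt}).$$

Suppose next that $s=d$, so $c=1$. We may assume $Z\ne\mathcal M$. By the inverse function theorem, the compact set $f(\mathcal M)$ has nonempty interior, and its boundary lies in $f(Z)$. Every line that meets $f(\mathcal M)$ meets its boundary. Hence the projection of $f(Z)$ to $\mathbb R^{d-1}$ contains a ball.

Since $f$ is Lipschitz, a maximal $t$-separated subset of $Z$ has at least $at^{1-d}$ points. The open balls of radius $t/2$ around them are disjoint and lie in $Z_t$. So $\operatorname{vol}(Z_t)\ge at$. ∎

Call a smooth map *generic* if its $1$-jet is transverse to each set of jets of a fixed rank. Generic maps are residual by Thom's transversality theorem [23].

**Lemma A.2.** *A generic $f:\mathcal M\to\mathbb R^s$ with $s\ge d$ is either an immersion or satisfies $P(\sigma_f\le t)\asymp t^{s-d+1}$ as $t\to0$.*

*Proof.* Take a point where $Df$ has rank $d-m$ with $m\ge1$. In local coordinates, choose an invertible block of $Df$ of size $d-m$, and let $Y\in\mathbb R^{(s-d+m)\times m}$ be its Schur complement. Then $Y$ vanishes at the point, and transversality says that $Y$ is a submersion there. Nearby, $\sigma_f\asymp\sigma_{\min}(Y)$.

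Up to a factor $\sqrt m$, $\sigma_{\min}(Y)$ is the least distance from a column of $Y$ to the span of the other columns. For almost every $Y$ that span has codimension $s-d+1$. By Fubini's theorem, the set $\{\sigma_{\min}\le t\}$ has measure of order $t^{s-d+1}$ in a fixed bounded neighborhood of the zero matrix. Pull this back by the submersion, and cover the singular set by finitely many such neighborhoods. ∎

The main step turns a singular monomorphism into a differential with a prescribed rate of degeneration.

**Lemma A.3.** *Let $Z\subset\mathcal M$ be closed and nonempty, $U=\mathcal M\setminus Z$, and $\rho=\operatorname{dist}(\cdot,Z)$. Let $s>d$ and $\beta>0$. Suppose $\Phi:U\to\mathbb R^{s\times D}$ is bounded, has local Lipschitz constant at most $C/\rho$, and satisfies $|\Phi(\xi)v|\ge a|v|$ for $v\in T_\xi\mathcal M$. Then there is a smooth $f:U\to\mathbb R^s$ with*
$$\sigma_f\ge\rho^\beta,\qquad |\nabla^mf|\le C_m\,\rho^{\beta+1-m}\quad(m\ge0).$$

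*Proof.* Say that a smooth tensor field has *order $\gamma$* if its $m$-th covariant derivative is $O(\rho^{\gamma-m})$ for every $m\geq0$. For fields defined on the balls below, the constants must be the same for all balls.

We construct a monomorphism $A_0$ of order $\beta$. We then add differentials to it until the sum stretches every vector more than $A_0$ stretches any vector.

*Step 1: a cover.* Fix a small $\delta>0$. By the Vitali covering lemma there are balls $V_k=B(\zeta_k,t_k)$, with $t_k=\delta\rho(\zeta_k)$, that cover $U$ and whose fifths are disjoint. On $3V_k$ we have $\rho\asymp t_k$.

By volume comparison, each $3V_k$ meets a bounded number of the others. We can therefore color the balls with finitely many colors so that the $3V_k$ of each color are disjoint. For small $\delta$, each $3V_k$ has normal coordinates $z_k^1,\dots,z_k^d$ with
$$\tfrac12\le|dz_k^l|\le2,\qquad \sum_l dz_k^l(v)^2\ge\tfrac12|v|^2 .$$
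Choose cutoffs $0\le\chi_k\le1$ of order $0$, equal to one on $V_k$ and supported in $2V_k$.

Let $A_0$ be the restriction of $\sum_kt_k^\beta\chi_k\Phi(\zeta_k)$ to the tangent spaces. It has order $\beta$. On $2V_k$ we have $|\Phi-\Phi(\zeta_k)|\le C\delta$, which is at most $a/2$ for small $\delta$. Hence there are constants $a_0,C_0>0$ with
$$a_0\rho^\beta|v|\le|A_0v|\le C_0\rho^\beta|v|. \tag{4}$$

*Step 2: one corrugation.* Let $A$ have order $\beta$ and satisfy $|Av|^2\ge\frac12a_0^2\rho^{2\beta}|v|^2$. Fix a color, an index $l\le d$, and numbers $T,\varepsilon>0$. We claim that some $g:U\to\mathbb R^s$ of order $\beta+1$ satisfies
$$|(A+Dg)v|^2\ \ge\ |Av|^2+T\rho^{2\beta}\sum_k\mathbf 1_{V_k}\,dz_k^l(v)^2-\varepsilon\rho^{2\beta}|v|^2, \tag{5}$$
where the sum runs over the balls of that color.

Work on one ball $3V_k$ and write $z=z_k^l$. Let $Q$ be the orthogonal projection onto the complement of the range of $A$. It has order $0$ and rank $s-d\ge1$.

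Take a unit vector in the range of $Q(\zeta_k)$, and transport it along radial geodesics by $\dot{\mathbf n}=(\dot QQ-Q\dot Q)\mathbf n$. This equation preserves the length of $\mathbf n$ and the relation $Q\mathbf n=\mathbf n$. After the ball is rescaled to unit size, all derivatives of its coefficients are bounded uniformly in $k$. So $\mathbf n$ is a unit field of order $0$, orthogonal to the range of $A$.

Put
$$b=A(A^*A)^{-1}\operatorname{grad}z,\qquad u_1=b/|b|^2,\qquad u_2=\mathbf n/|b| .$$
Then $|b|\asymp\rho^{-\beta}$, the fields $u_1,u_2$ have order $\beta$, and $\langle Av,b\rangle=dz(v)$. For any real $\gamma_1,\gamma_2$, expanding the square gives
$$\big|Av+dz(v)(\gamma_1u_1+\gamma_2u_2)\big|^2=|Av|^2+\frac{(1+\gamma_1)^2+\gamma_2^2-1}{|b|^2}\,dz(v)^2. \tag{6}$$

Let $J(y)=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm iy\sin\vartheta}d\vartheta$ be the Bessel function of order zero, and let $y_*$ be its first positive zero. On $[0,y_*)$ we have $0<J\le1$. For these $y$, define real functions $\gamma_1,\gamma_2$ by
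$$1+\gamma_1(y,\vartheta)+\mathrm i\gamma_2(y,\vartheta)=e^{\mathrm iy\sin\vartheta}/J(y).$$
They have mean zero in $\vartheta$ and vanish at $y=0$. Their primitives $\Gamma_m(y,\vartheta)=\int_0^\vartheta\gamma_m(y,\cdot)$ are thus smooth, periodic in $\vartheta$, and zero at $y=0$.

With this choice, the numerator in (6) is $J(y)^{-2}-1$. It is nonnegative and tends to infinity as $y\uparrow y_*$. Choose $y_0<y_*$ so that $(J(y_0)^{-2}-1)|b|^{-2}\ge T\rho^{2\beta}$ on all balls of the color. For $\Lambda\ge1$, set
$$g=\frac{t_k}{\Lambda}\sum_{m=1}^2\Gamma_m\Big(y_0\chi_k,\ \frac{\Lambda z}{t_k}\Big)\,u_m\quad\text{on }3V_k,$$
and $g=0$ outside these balls. For each fixed $\Lambda$, this map is smooth and has order $\beta+1$. Moreover,
$$Dg\,v=dz(v)\sum_{m=1}^2\gamma_m\Big(y_0\chi_k,\frac{\Lambda z}{t_k}\Big)u_m+O(\rho^\beta|v|/\Lambda).$$
The main term is $O(\rho^\beta|v|)$, and both implied constants are independent of $k$ and $\Lambda$. For large $\Lambda$, (6) now gives (5).

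*Step 3: iteration.* Let $N$ be $d$ times the number of colors. Take $T=2(C_0+1)^2$ and $\varepsilon=a_0^2/(2N)$. Starting from $A_0$, apply Step 2 once for each color and each $l$, replacing $A$ by $A+Dg$ each time.

The total loss in (5) is at most $\frac12a_0^2\rho^{2\beta}|v|^2$. By (4), the hypothesis of Step 2 therefore holds throughout.

Let $f$ be the sum of the $N$ maps $g$. It has order $\beta+1$. Every point of $U$ lies in some $V_k$, where it gains in all $d$ coordinate directions. So
$$|(A_0+Df)v|^2\ge\tfrac T2\rho^{2\beta}|v|^2=(C_0+1)^2\rho^{2\beta}|v|^2 .$$
The upper bound in (4) now gives $|Df\,v|\ge\rho^\beta|v|$. ∎

Extend this $f$ by zero on $Z$. Since $f=O(\rho^{\beta+1})$ and $Df=O(\rho^\beta)$, the extension is $C^1$, with $Df=0$ on $Z$.

For $\beta=1$ it is $C^{1,1}$. Indeed, along a minimizing geodesic that avoids $Z$ we use the Hessian bound, and along one that meets $Z$ we use $|Df|\le C\rho$ at both ends. For $\beta>1$ it is $C^2$, because $Df=o(\rho)$ and $\nabla^2f\to0$ at $Z$.

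*Proof of Theorem 4.2.* The case $c=\infty$ is (F3), so let $c<\infty$.

Part (a) follows from Lemma A.1, because $\sigma_f$ is Lipschitz and vanishes on $Z$. Since
$$\int\sigma_f^{-q}dP=q\int_0^\infty t^{-q-1}P(\sigma_f\le t)\,dt, \tag{7}$$
part (a) gives the necessity of $q<c$ in (c). For $s=d$, Lemma A.2 and (7) give (b) and the rest of (c).

Let $s>d$, and write $\Pi_\zeta$ for the orthogonal projection of $\mathbb R^D$ onto $T_\zeta\mathcal M$. Choose the triangulation so fine that $|\Pi_\zeta v|\ge|v|/2$ whenever $v\in T_\xi\mathcal M$ and $\xi,\zeta$ lie in a common simplex.

A monomorphism exists over $K=\mathcal M^{(c-1)}$. By uniform approximation, we may represent it by a Lipschitz map $\Phi_0:K\to\mathbb R^{s\times D}$ that is uniformly injective on the tangent spaces.

Let $\ell_y(\xi)$ be the barycentric coordinates of $\xi$ in the barycentric subdivision, indexed by its vertices $y$. Put
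$$\ell(\xi)=\sum_{y\in K}\ell_y(\xi),\qquad Z=\{\ell=0\},\qquad R(\xi)=\sum_{y\in K}\frac{\ell_y(\xi)}{\ell(\xi)}\,y\quad(\xi\notin Z),$$
where the last sum is formed in the simplicial complex. Then $R(\xi)$ lies in $K$ and shares a simplex with $\xi$.

The set $Z$ is the subcomplex spanned by the barycenters of the simplices of dimension at least $c$. It has dimension $d-c$, so
$$\operatorname{vol}(Z_t)\le Ct^c. \tag{8}$$
Every top-dimensional simplex of the subdivision has a vertex in $Z$, and a smooth triangulation is bi-Lipschitz. Moving the mass $\ell(\xi)$ to that vertex shows that $\rho\le C\ell$. Hence $R$ has local Lipschitz constant at most $C/\ell\le C/\rho$.

The field $\Phi(\xi)=\Phi_0(R(\xi))\,\Pi_{R(\xi)}$ therefore satisfies the hypotheses of Lemma A.3. By (8), the resulting map satisfies
$$P(\sigma_f\le t)\le Ct^{c/\beta}.$$
The choice $\beta=1$ proves (b). If $q<c$, choose $1<\beta<c/q$. Then $f$ is $C^2$, and it is $q$-stable by (7). ∎

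### A.3 Proof of Corollary 4.3

For $s<d$ every map has $\sigma_f\equiv0$. The description of $s_q$ then restates Theorem 4.2, since $c$ is an integer or infinite. For $q\ge1$, (F2) gives $d+1\le s_q\le d+\lfloor q\rfloor$. Together with (F3), this proves (b).

Let $K=\mathcal M^{(\lfloor q\rfloor)}$ and $k\ge1$. A monomorphism into $\mathbb R^{d+k}$ exists over $K$ if and only if the normal bundle is stably isomorphic over $K$ to a bundle $E$ of rank $k$. In one direction, take $E$ to be the complement of the image. In the other, $T\mathcal M|_K\oplus E$ is stably trivial of rank greater than $\dim K$, and so it is trivial.

Restriction from $\mathcal M$ to $K$ is injective on cohomology in degrees at most $q$. Consequently,
$$\bar{\mathsf w}_r\ne0\ \text{ and }\ r\le q\quad\Longrightarrow\quad s_q(\mathcal M)\ge d+r. \tag{9}$$

(a) Every closed $d$-manifold with $d\ge2$ immerses in $\mathbb R^{2d-\alpha(d)}$ [13]. This completes the upper bound. For the lower bound, take the product of the spaces $\mathbb{RP}^{2^i}$ over the binary expansion of $d$. If $z_i$ generates $H^1(\mathbb{RP}^{2^i};\mathbb Z/2)$, the total normal class of the product is
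$$\prod_i\big(1+z_i+\dots+z_i^{2^i-1}\big).$$
It is nonzero in every degree up to $d-\alpha(d)$, and (9) applies.

(c) Over a complex of dimension at most four, the only obstruction to $m-3$ independent sections of a bundle of rank $m>4$ is its fourth Stiefel–Whitney class [3, §12]. Apply this to the stabilized normal bundle. It shows that $s_4\le d+3$ exactly when $\bar{\mathsf w}_4=0$.

(d) An orientable line bundle is trivial. So $s_4=d+1$ exactly when $T\mathcal M$ is stably trivial over $\mathcal M^{(4)}$. The space $B\mathrm{Spin}$ is $3$-connected, and its fourth homotopy group is detected by $\frac12\mathsf p_1$. Stable triviality over $\mathcal M^{(4)}$ is thus equivalent to a spin structure there with $\frac12\mathsf p_1=0$. Spin structures extend uniquely from $\mathcal M^{(4)}$ to $\mathcal M$, and restriction is injective on $H^4$. ∎

### A.4 Proof of Theorem 4.4

*Step 1: deterministic bounds.* Write $\eta=\eta_n$. For any weights $w$ and any unit vector $v$, the triangle inequality gives
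$$\Big|\Big(\sum_jw_j\langle\hat x_{ij},v\rangle^2\Big)^{1/2}-\Big(\sum_jw_j\langle x_j(\xi_i),v\rangle^2\Big)^{1/2}\Big|\le e_n\Big(\sum_jw_j\Big)^{1/2}. \tag{10}$$
In particular, $\sum_j\theta_j\hat x_{ij}\hat x_{ij}^\top\succeq(\kappa^2/4)I$. Multiplying (2) by $\theta_j$ and summing over $j$ gives
$$\frac1n\sum_i\operatorname{tr}(\eta I+\hat G_i)^{-2}\le\frac4{\kappa^2}. \tag{11}$$
Next multiply (2) by $\hat w_j$ and use the equality on $\hat S$. By Cauchy–Schwarz and (11),
$$\sum_j\hat w_j=\frac1n\sum_i\operatorname{tr}\big[(\eta I+\hat G_i)^{-2}\hat G_i\big]\le\frac1n\sum_i\operatorname{tr}(\eta I+\hat G_i)^{-1}\le\frac{2\sqrt d}{\kappa}=W .$$
It follows that $\sigma_{\hat w}$ is $H\sqrt W$-Lipschitz. Let $\hat\sigma_i=\lambda_{\min}(\hat G_i)^{1/2}$. If $\operatorname{dist}(\xi,\xi_i)\le r_n$, then (10) gives
$$(\eta+\hat\sigma_i^2)^{1/2}\le\sqrt\eta+\sigma_{\hat w}(\xi_i)+\sqrt We_n\le\sigma_{\hat w}(\xi)+h_n. \tag{12}$$

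*Step 2: from the sample to the manifold.* Partition $\mathcal M$ into the Voronoi cells of a maximal $(r_n/2)$-separated set. Each cell has diameter at most $r_n$. For large $C_1$, either there is only one cell, or every cell has probability at least $32\log n/n$.

By the Chernoff bound and a union bound over at most $n$ cells, with probability at least $1-n^{-3}$ every cell $V$ contains at least $nP(V)/2$ sample points. On this event, (11) and (12) give
$$\int(\sigma_{\hat w}+h_n)^{-4}dP\le\frac2n\sum_i(\eta+\hat\sigma_i^2)^{-2}\le\frac8{\kappa^2}.$$

*Step 3: part (a).* If $S$ is not $4$-stable, monotone convergence shows that $\int(\sqrt W\sigma_S+h)^{-4}dP\to\infty$ as $h\downarrow0$. There are finitely many such $S$, so for some $h_0>0$ all these integrals exceed $8/\kappa^2$ when $h\le h_0$. Since $\sigma_{\hat w}\le\sqrt W\sigma_{\hat S}$, (3) excludes all these sets.

*Step 4: part (b).* Fix $\xi\in\mathcal M$ and put $t=\sigma_{\hat w}(\xi)+h_n$. Use polar coordinates around $\xi$ and the Lipschitz bound on $\sigma_{\hat w}$. For constants $a,r_0$ depending only on $\mathcal M$ and $P$,
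$$\frac8{\kappa^2}\ge a\int_0^{r_0}\frac{r^{d-1}\,dr}{(t+H\sqrt W\,r)^4}.$$
For $d\le4$, the right side diverges as $t\downarrow0$. Hence $t\ge2\sigma_0$ for some $\sigma_0>0$ depending only on $\mathcal M,P,H,\kappa$. If $h_n\le\sigma_0$, then $\sigma_{\hat w}(\xi)\ge\sigma_0$. ∎

### A.5 Proof of Theorem 4.5

For weights $w$ with $4$-stable support, the numbers $Q_j(w)=\int|G_w^{-1}x_j|^2dP$ are finite.

**Lemma A.4.** *Let $w$ have $4$-stable support. If $Q_j(w)\le1$ for all $j$, with equality on the support of $w$, then $w\in\mathcal W^*$.*

*Proof.* For any weights $w'$, convexity gives, almost everywhere,
$$\operatorname{tr}G_{w'}^{-1}\ge\operatorname{tr}G_w^{-1}-\sum_j(w_j'-w_j)|G_w^{-1}x_j|^2 .$$
Therefore
$$F(w')-F(w)\ge\sum_j(w'_j-w_j)(1-Q_j(w))=\sum_jw_j'(1-Q_j(w))\ge0.\qquad∎$$

*Proof of (a).* Whenever $e_n^2>\eta_n$, replace the input by the exact gradients. This changes the output with probability tending to zero. We may thus assume $e_n^2\le\eta_n$ for all $n$, and then $h_n\to0$.

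Let $P_n$ be the empirical measure. The following hold almost surely:

* (3) holds for all large $n$, by the Borel–Cantelli lemma;
* $P_n\to P$ weakly;
* $\int_{\{\sigma_S<2/m\}}\sigma_S^{-4}\,dP_n\to\int_{\{\sigma_S<2/m\}}\sigma_S^{-4}\,dP$ for every $4$-stable $S$ and every integer $m\ge1$.

Fix such an outcome. By (3), every subsequence has a further subsequence along which $\hat w$ converges to some $w$ and $\hat S$ is a fixed set $S'$. Let $S=\operatorname{supp}w$, so that $S\subset S'$. It suffices to prove that $w\in\mathcal W^*$ and $S'\subset E^*$.

Fatou's lemma and (3) give $\int\sigma_w^{-4}dP\le8/\kappa^2$, so $S$ is $4$-stable. For large $n$, the weights $\hat w_j$ with $j\in S$ exceed a fixed $b>0$. By (10),
$$b\,\sigma_S(\xi_i)^2\le\big(\hat\sigma_i+\sqrt{W\eta_n}\big)^2\le(1+W)(\hat\sigma_i^2+\eta_n).$$
So the $i$-th summand in (2) is at most $C\sigma_S(\xi_i)^{-4}$.

Take a continuous cutoff of $\sigma_S$ that is zero below $1/m$ and one above $2/m$, and split the sum in (2) accordingly. On $\{\sigma_S\ge1/m\}$, the summands converge uniformly to the continuous function $|G_w^{-1}x_j|^2$, so weak convergence applies to the first part. The second part has upper limit at most $C\int_{\{\sigma_S<2/m\}}\sigma_S^{-4}dP$, which tends to zero as $m\to\infty$.

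Hence the left side of (2) converges to $Q_j(w)$. This gives $Q_j(w)\le1$ for all $j$, with equality on $S'$. By Lemma A.4, $w\in\mathcal W^*$. Then $G_w=G^*$ and $S'\subset E^*$. ∎

*Proof of (b).* Let $G=\sum_{j\in S}x_jx_j^\top$ and $q_j=\int|G^{-1}x_j|^2dP$. All $q_j$ are finite, because $S$ is $4$-stable.

For $j\in S$ with $q_j>0$, replace $f_j$ by $f_j/\sqrt{q_j}$ and set $w_j=q_j$. For all other $j$, replace $f_j$ by $f_j/\sqrt{1+q_j}$ and set $w_j=0$. The new dictionary satisfies Assumption 4.1, and $G_w=G$.

Now $Q_j(w)=1$ on the support of $w$, and $Q_j(w)<1$ elsewhere. Lemma A.4 gives $E^*=\operatorname{supp}w\subset S$, and (a) gives $\Pr(\hat S\subset S)\to1$.

Rescaling does not affect stability, and by Theorem 4.4(a) the set $\hat S$ is $4$-stable with probability tending to one. If $S$ is minimal, it follows that $\Pr(\hat S=S)\to1$. ∎

### A.6 Proof of Theorem 4.6

(a) Since $h_n\to0$ in probability, Theorem 4.4(a) shows that $f_{\hat S}$ is a $4$-stable $C^2$ map with probability tending to one. Such a map has at least $s_4(\mathcal M)$ components.

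(b) Take a $4$-stable $C^2$ map with $s_4(\mathcal M)$ components, indexed by $S$, and append the $D$ ambient coordinates. No proper subset of $S$ is $4$-stable. Apply Theorem 4.5(b).

(c) Apply Lemma A.3 with $Z$ a single point, $s=D$, $\Phi=I_D$ and $1<\beta<5/4$. Here $D>d$ because $\mathcal M$ is closed. The resulting $C^2$ map has zero differential at that point, and it is $4$-stable because $4\beta<d$. Index its components by $S$, append the ambient coordinates, and apply Theorem 4.5(b). No subset of $S$ gives an immersion.

(d) By Thom's theorem, the dictionaries for which every $f_S$ with $|S|\ge d$ is generic form a residual set. For such a dictionary, Lemma A.2 and (7) show that $S$ is $4$-stable exactly when $f_S$ is an immersion or $|S|-d+1>4$. Apply Theorem 4.4(a).

It remains to normalize the dictionaries in (b) and (c). Multiplying all functions by the same $t>0$ divides the minimizers of $F$ by $t$ and leaves $E^*$ unchanged. We may therefore assume $\int|x_j|^2dP\le1$ for all $j$.

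Choose a smooth normal field $\mathbf n$ that is not identically zero, and extend $f_j$ to a neighborhood of $\mathcal M$ by
$$\xi\mapsto f_j(\mathrm{pr}\,\xi)+c_j\big\langle\xi-\mathrm{pr}\,\xi,\ \mathbf n(\mathrm{pr}\,\xi)\big\rangle .$$
On $\mathcal M$, the ambient gradient of this extension is $\operatorname{grad}f_j+c_j\mathbf n$. Its tangential part is unchanged, and a suitable $c_j$ gives it mean square one. ∎
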